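# INSTANCE-WISE FRONTIERS AND MINIMAX SLACK IN PAC–BAYES BOUNDS FOR BOUNDED LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A PAC–Bayes formula must cover the worst posterior of a given complexity, and how bad that posterior is depends on the unknown data law. We determine, up to one logarithm, how accurately the sample reveals it. Take $N$ i.i.d. observations, losses in $[0,1]$, a slope $\lambda\ge0$ and a Kullback–Leibler (KL) budget $1\le K\le N$. Let $\Xi$ be the smallest $c$ such that $L(Q)\le\lambda\widehat L_S(Q)+c$ for every posterior within the budget. For $\lambda\ge1/2$ and fixed confidence, a log-partition function of Gaussian-reweighted losses estimates $\Xi$ from both sides with error $O\big(\lambda[N^{-1/2}+(K/N)\log(eN/K)]\big)$. This holds for every hypothesis space, prior and data law. No valid rule has worst-case slack of smaller order than $N^{-1/2}+K/N$. The threshold $1/2$ is sharp: for each fixed smaller slope, the minimax slack has the classical order $\sqrt{K/N}$. The upper bounds follow from an invariance principle for suprema of sums of bounded i.i.d. processes, with error linear in the KL budget up to a logarithm. For finite libraries it also identifies each task's optimal width, to the same accuracy, as a Gaussian width.

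## 1 INTRODUCTION

PAC–Bayes bounds control the population risk of all posteriors on one event (McAllester, 1999; Seeger, 2002; Catoni, 2007). At KL complexity $K$, their width is typically of order $\sqrt{K/N}$. This width is needed when the predictors err independently, and it is almost entirely wasted when they err together. A formula in empirical risk and KL cannot tell these tasks apart, although the observed joint losses can. How close can a valid rule come to the best bound for the task at hand?

Foong et al. (2021) identify the best formula that the standard convex-comparator proof can give. Anonymous (2026) quantify the cost of using one comparator across sample states. They also define a *local frontier*, the least width that any valid rule can have under a given data law, and attain it uniformly over finite libraries by a rule that uses joint losses. Their frontier is created by an exponentially precise calibration constraint. The KL budget is fixed and the accuracy is an additive $o(1)$, so ordinary statistical widths fall inside the error term. We study the frontier without a calibration constraint, at the statistical scale, and for budgets up to $N$.

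Two familiar tools fall short. Symmetrization loses a constant factor, which is again a loss of order $\sqrt{K/N}$. Gaussian approximation in distribution has the right constant, but it can fail once $K$ reaches order $N^{1/3}$. We show that the expected supremum stays Gaussian well beyond this point, with an error essentially the square of the classical width.

Our contributions, all for i.i.d. data, bounded losses and $1\le K\le N$, are the following.

- **A two-sided certificate.** For slopes $\lambda\ge1/2$, one statistic tracks the best intercept on every task (Theorem 1). A single rule is then nearly optimal at all states where the task's own frontier has a supporting slope of at least $1/2$ (Corollary 2).
- **Minimax slack and a transition at slope one half.** For fixed $\lambda\ge1/2$, the least possible worst-case slack is $N^{-1/2}+K/N$, up to a factor $\log(eN/K)$ on the second term. For fixed $\lambda<1/2$, it has order $\sqrt{K/N}$ (Theorem 3).
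- **Invariance at the cost of the KL budget.** Replacing suitable unit-second-moment weights by Gaussian weights changes an expected supremum of centered sums by $O(K\log(eN/K))$ (Theorem 4). This identifies the local frontier of a finite library (Corollary 5).

### 1.1 Related Work

Rademacher and Gaussian complexities give data-dependent bounds with constant-factor losses (Bartlett & Mendelson, 2002). Kakade et al. (2008) apply them to KL balls, and Yang et al. (2019) obtain fast PAC–Bayes rates from shifted Rademacher processes. Arlot et al. (2010) build nonasymptotic confidence regions by resampling. Our statistic belongs to this family. What we add is a two-sided guarantee with leading constant one and a nearly optimal remainder. Gastpar et al. (2024) show that uniformly tight bounds can be impossible in overparameterized settings. Our lower bounds give the rate for KL balls, using standard sparse-detection arguments (Donoho & Jin, 2004).

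Comparing maxima through log-partition functions is established practice (Talagrand, 2002; Chatterjee, 2005; Carmona & Hu, 2006). Pointwise derivative bounds lead to errors $(K/N)^a$ with $a<1$; plain Lindeberg replacement gives $a=2/3$. Distributional approximations of maxima reach rates near $N^{-1/2}$ under nondegenerate covariance (Chernozhukov et al., 2023) and, recently, general covariance (Lopes & Masini, 2026). However, Gaussian approximation in distribution can fail when the log-dimension reaches $N^{1/3}$ (Fang & Koike, 2021). Our result concerns expectations and is most informative beyond that scale.

The proof uses Lindeberg replacement, Prékopa's (1973) theorem, and the splitting of mutual information among observations, as in Bu et al. (2020). The step we have not seen before is the use of log-concavity to make the replacement error *linear* in one observation's information.

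## 2 PRELIMINARIES AND PROBLEM SETUP

A *task* consists of a hypothesis space $\mathcal H$, a prior $P$, a data law $\mathcal D$ and a jointly measurable loss $\ell(h,z)\in[0,1]$, on standard Borel spaces. For $S=(Z_1,\dots,Z_N)\sim\mathcal D^N$, let $L$ and $\widehat L_S$ denote population and empirical risk. A rule is *valid* if it does not use $\mathcal D$ and, under every $\mathcal D$, bounds $L(Q)$ for all $Q$ on one event of probability at least $1-\delta$. The letters $c,C$ denote positive absolute constants, and $g,g_1,g_2,\dots$ are independent standard normal variables, independent of the data.

The *best intercept* at slope $\lambda$ and budget $K$ is

$$\Xi(\lambda,K)=\sup_{\mathrm{KL}(Q\|P)\le K}\{L(Q)-\lambda\widehat L_S(Q)\}. \tag{1}$$

At $\lambda=1$, it is the largest generalization gap in the KL ball. Slopes above one correspond to fast-rate bounds of Catoni's type.

A *field* is a bounded measurable function $Y$ on $\mathcal H$. Write $Y(Q)=\int Y\,dQ$. For $T>0$, the Donsker–Varadhan formula states that

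$$F_T(Y):=T\log\int e^{Y/T}dP=\sup_Q\{Y(Q)-T\,\mathrm{KL}(Q\|P)\}. \tag{2}$$

Let $F_0(Y)$ be the essential supremum of $Y$. Then $F_T(Y)$ is convex in $Y$ and 1-Lipschitz in the supremum norm. It is convex, continuous and nonincreasing in $T\ge0$, and tends to $Y(P)$ as $T\to\infty$. The maximizer in (2) is the Gibbs posterior $Q_T$, with density $\exp\{(Y-F_T(Y))/T\}$, and $\partial_TF_T(Y)=-\mathrm{KL}(Q_T\|P)$. Hence, for $K>0$,

$$\sup_{\mathrm{KL}(Q\|P)\le K}Y(Q)=\min_{T\ge0}\{KT+F_T(Y)\}. \tag{3}$$

Indeed, (2) gives one inequality. For the other, use $Q_T$ at a positive minimizer, or let $T\downarrow0$ if the minimizer is zero.

For a random field, define

$$\Gamma_K(Y)=\min_{T\ge0}\{KT+\mathbb EF_T(Y)\}. \tag{4}$$

This functional is positively homogeneous. It is subadditive because (2) gives $F_{T+T'}(Y+Y')\le F_T(Y)+F_{T'}(Y')$. If $P$ is uniform on $M$ points and $K\ge\log M$, then $\Gamma_K(Y)=\mathbb E\max_hY(h)$.

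## 3 A CERTIFICATE THAT ADAPTS TO THE TASK

### 3.1 Estimating the Best Intercept

For $\lambda\ge1/2$, form the observable field and statistic

$$\widehat Y_\lambda(h)=(1-\lambda)N\widehat L_S(h)+\sqrt{2\lambda-1}\sum_{i=1}^Ng_i\{\ell(h,Z_i)-\widehat L_S(h)\},$$

$$\widehat W(\lambda,K)=\frac1N\min_{T\ge0}\big\{KT+\mathbb E_gF_T(\widehat Y_\lambda)\big\}. \tag{5}$$

The expectation is over the Gaussian weights only.

**Theorem 1** (Two-sided PAC–Bayes bound). *For every task, $\lambda\ge1/2$, $1\le K\le N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\big|\Xi(\lambda,K)-\widehat W(\lambda,K)\big|\le C\lambda\left[\sqrt{\frac{\log(2/\delta)}N}+\frac KN\log\frac{eN}K\right]. \tag{6}$$

*Moreover, with probability at least $1-\delta$, the left side is at most $\lambda\Delta(K)$ simultaneously for all $\lambda\ge1/2$ and $K\in[1,N]$, where*

$$\Delta(K)=C\left[\sqrt{\frac{\log(2N/\delta)}N}+\frac KN\log\frac{eN}K\right].$$

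One direction of (6) is a risk bound. The other says that some posterior in the ball nearly attains that bound, on the actual task and the actual sample.

**Proof idea.** The field $L-\lambda\widehat L_S$ is $(1-\lambda)L$ plus sampling noise with variance factor $\lambda^2$. The observable field $(1-\lambda)\widehat L_S$ has the same mean and variance factor $(1-\lambda)^2$. The Gaussian term supplies the missing $2\lambda-1$. Theorem 4 below shows that matching this one number suffices (Appendix B).

The statistic also explains the classical bounds. Moving $\mathbb E_g$ inside the logarithm gives $\widehat W(1,K)\le\sqrt{2\widehat vK/N}\le\sqrt{K/(2N)}$, where $\widehat v$ is the largest empirical loss variance. That use of Jensen's inequality discards the dependence between predictors. For identical predictors, for example, $\widehat W(1,K)=0$.

### 3.2 One Rule for All States

Define the task's *realized frontier*

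$$B_S(q,K)=\sup\{L(Q):\widehat L_S(Q)\le q,\ \mathrm{KL}(Q\|P)\le K\}.$$

It is the smallest nondecreasing formula in empirical risk and KL that is correct on this task and sample. It is concave in $q$, because posteriors can be mixed. A number $\lambda$ is a *supporting slope* at $q$ if $B_S(q',K)\le B_S(q,K)+\lambda(q'-q)$ for all $q'$.

Put $K_Q=\max\{1,\mathrm{KL}(Q\|P)\}$. Set $U(Q)=1$ if $K_Q>N$, and otherwise

$$U(Q)=\inf_{\lambda\ge1/2}\big\{\lambda\widehat L_S(Q)+\widehat W(\lambda,K_Q)+\lambda\Delta(K_Q)\big\}. \tag{7}$$

**Corollary 2** (A common rule near the realized frontier). *On every task, with probability at least $1-\delta$, both statements hold.*

1. *$L(Q)\le U(Q)$ for every $Q$.*
2. *If $1\le K\le N$ and $B_S(\cdot,K)$ has a supporting slope $\lambda\ge1/2$ at $q$, then every $Q$ with $\widehat L_S(Q)\le q$ and $\mathrm{KL}(Q\|P)\le K$ satisfies*
$$U(Q)\le B_S(q,K)+2\lambda\Delta(K).$$

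The benchmark here may use the data law and the sample, whereas (7) is fixed in advance.

## 4 THE LEAST POSSIBLE SLACK

Fix $\delta=1/20$. A *certificate* is a possibly randomized statistic $W$ such that $\Pr\{W\ge\Xi(\lambda,K)\}\ge1-\delta$ on every task. It may use everything except $\mathcal D$. Any valid rule $U'$ yields one, namely the supremum of $U'(Q)-\lambda\widehat L_S(Q)$ over the KL ball. Define the minimax slack

$$\mathfrak S_N(\lambda,K)=\inf_W\ \sup_{\text{tasks}}\ \operatorname{median}\{W-\Xi(\lambda,K)\}.$$

**Theorem 3** (Minimax slack). *Let $1\le K\le N$. For $\lambda\ge1/2$,*

$$c\left[\frac1{\sqrt N}+\frac KN\right]\le\mathfrak S_N(\lambda,K)\le C\lambda\left[\frac1{\sqrt N}+\frac KN\log\frac{eN}K\right].$$

*For each $0\le\lambda<1/2$, there is $c_\lambda>0$ such that*

$$c_\lambda\sqrt{K/N}\le\mathfrak S_N(\lambda,K)\le C\sqrt{K/N}.$$

*The lower bounds already hold for finite binary-loss libraries with uniform priors.*

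For fixed $\lambda\ge1/2$, the orders match when $K=O(\sqrt N/\log N)$ and when $K$ is proportional to $N$.

**Why each term is needed.** The term $N^{-1/2}$ is the uncertainty in one predictor's risk. The term $K/N$ arises because a large library of low-risk predictors can conceal a subfamily with twice their risk, one member of which makes no training error. Below slope $1/2$, a single high-risk predictor can determine (1) while remaining hidden among the unlucky ones. Appendix C gives the three constructions.

## 5 INVARIANCE AND THE LOCAL FRONTIER

### 5.1 Changing the Weights Costs the KL Budget

Call a real random variable $\xi$ an *admissible weight* if $\mathbb E\xi^2=1$ and $\Pr(\xi^2>t)\le\Pr(2+g^2>t)$ for all $t$. Its mean is unrestricted. Examples are the constants $\pm1$, a random sign, $\sqrt2$ times a fair bit, and $a+\sigma g$ with $a^2+\sigma^2=1$. For the last example, Cauchy–Schwarz gives $(a+\sigma g)^2\le1+g^2$.

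**Theorem 4** (Invariance with nearly linear error). *Let $X_1,X_2,\dots$ be i.i.d. jointly measurable random fields with $|X_i(h)|\le1$ and $\mathbb EX_i(h)=0$. Let $b$ be a deterministic field, let $K\ge1$, and let the $\xi_i$ be i.i.d. admissible weights independent of the $X_i$. Then*

$$\Big|\Gamma_K\Big(b+\sum_{i=1}^N\xi_iX_i\Big)-\Gamma_K\Big(b+\sum_{i=1}^Ng_iX_i\Big)\Big|\le CK\log\Big(e+\frac NK\Big). \tag{8}$$

*If $\mathcal H$ is finite and $G$ is a centered Gaussian field with the covariance of $X_1$, then also*

$$\Big|\Gamma_K\Big(b+\sum_{i=1}^NX_i\Big)-\Gamma_K(b+\sqrt N\,G)\Big|\le C\Big[K\log\Big(e+\frac NK\Big)+\sqrt N\Big]. \tag{9}$$

For a library of size $M\ge3$, take $K=\log M$ and $\xi_i=1$. Then (8) is a symmetrization inequality with constant one in both directions and additive error $O(\log M\cdot\log(e+N/\log M))$.

**Proof idea.** Replace the weights one at a time. When $n$ weights are Gaussian, a Gibbs draw of complexity $K$ carries at most $K/n$ nats about each of them. Pinsker's inequality would then say that its distribution varies by $\sqrt{K/n}$ as one weight changes. We need more. After the other Gaussian weights are integrated out, the density of each hypothesis is log-concave in the remaining weight. These densities also integrate to one. Together, the two facts force the variation to be *affine* up to an error $K/n$. The affine part cancels because the field is centered and the second moments agree. Summing $\min\{1,K/n\}$ gives (8). Appendix A contains the proof.

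### 5.2 The Local Frontier

Following Anonymous (2026), define the width of a rule $U'$ as the supremum of $[U'(Q)-\widehat L_S(Q)]_+$ over the KL ball. Let $\mathfrak R_N$ be the infimum of its $0.9$-quantile under a given task, taken over all rules valid at $\delta=1/20$. No calibration constraint is imposed.

**Corollary 5** (Each task's optimal width). *Let $\mathcal H$ be finite, let $1\le K\le N$, and let $G$ be a centered Gaussian field with the covariance of $\ell(\cdot,Z_1)$. Then*

$$\left|\mathfrak R_N-\frac{\Gamma_K(G)}{\sqrt N}\right|\le C\left[\frac1{\sqrt N}+\frac KN\log\frac{eN}K\right].$$

*For each $N$ and $K$, one rule attains this accuracy for all finite libraries, priors and data laws.*

Theorem 4 also applies outside learning. Let $\mathcal H$ be the balanced vectors $s\in\{\pm1\}^n$, and put $X(s)=s_us_v$ for a uniformly random pair $(u,v)$. With $N=\gamma n/2$ pairs, the cut defined by $s$ has size $N/2-\frac12\sum_iX_i(s)$. The field $G(s)=n^{-1}\sum_{u,v}g_{uv}s_us_v$ is a rescaled Sherrington–Kirkpatrick Hamiltonian. For fixed $\gamma\ge2$ and $n\to\infty$, (9) with $K=n$ shows that the expected maximum and minimum bisections per vertex are within $O(\log\gamma)$ of their Gaussian values. The corresponding remainder in the main theorem of Dembo et al. (2017) is $o(\sqrt\gamma)$.

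## 6 DISCUSSION AND CONCLUSION

For bounded losses and i.i.d. data, the joint losses determine the best PAC–Bayes line of each fixed slope $\lambda\ge1/2$. The remaining error is one predictor's sampling error plus a fast-rate term, and both are necessary up to a logarithm. For smaller slopes, no rule improves the classical order of slack on all tasks.

Three limitations remain. We do not know whether the factor $\log(eN/K)$ is needed. For bounded $K$, the unavoidable $N^{-1/2}$ slack is as large as the width, so Corollary 5 does not identify a leading constant there. Finally, the absolute constants are not optimized, and (5) requires a partition function that may be hard to compute. We claim no numerical gain at small sample sizes.

## REFERENCES

Anonymous. Common formulas and calibration frontiers in PAC–Bayes bounds. Submission to ICLR 2027, 2026.

S. Arlot, G. Blanchard, and E. Roquain. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Annals of Statistics*, 38, 2010.

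P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

Y. Bu, S. Zou, and V. V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory*, 1, 2020.

P. Carmona and Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Annales de l'IHP Probabilités et Statistiques*, 42, 2006.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56, 2007.

S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

V. Chernozhukov, D. Chetverikov, and Y. Koike. Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Annals of Applied Probability*, 33, 2023.

A. Dembo, A. Montanari, and S. Sen. Extremal cuts of sparse random graphs. *Annals of Probability*, 45, 2017.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32, 2004.

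X. Fang and Y. Koike. High-dimensional central limit theorems by Stein's method. *Annals of Applied Probability*, 31, 2021.

A. Y. K. Foong, W. P. Bruinsma, D. R. Burt, and R. E. Turner. How tight can PAC-Bayes be in the small data regime? *NeurIPS*, 2021.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. *ICLR*, 2024.

S. M. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. *NeurIPS*, 2008.

M. E. Lopes and R. Masini. High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.

D. A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37, 1999.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

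M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 3, 2002.

M. Talagrand. Gaussian averages, Bernoulli averages, and Gibbs' measures. *Random Structures & Algorithms*, 21, 2002.

J. Yang, S. Sun, and D. M. Roy. Fast-rate PAC-Bayes generalization bounds via shifted Rademacher processes. *NeurIPS*, 2019.

## PROOF GUIDE AND NOTATION

Appendix A proves Theorem 4. Appendix B derives Theorem 1 and both corollaries. Appendix C proves Theorem 3. We write $\varphi$ for the standard normal density and use the following standard results.

- **Prékopa's theorem.** If $p(x,y)$ is log-concave on $\mathbb R\times\mathbb R^m$, then $\int p(x,y)\,dy$ is log-concave in $x$.
- **McDiarmid's inequality.** If a function of $N$ independent variables changes by at most $\lambda$ when one variable changes, it deviates from its mean by more than $a$ with probability at most $2e^{-2a^2/(N\lambda^2)}$.
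- **Hoeffding's lemma.** A centered variable with values in an interval of length $l$ has moment generating function at most $e^{t^2l^2/8}$.
- **Information inequalities.** For densities, $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. If $V=(V_1,\dots,V_n)$ has independent coordinates and $h\sim Q_V$, then $\sum_iI(V_i;h)\le I(V;h)\le\mathbb E\,\mathrm{KL}(Q_V\|P)$.

## A THE INVARIANCE PRINCIPLE

### A.1 Log-Concave Families Are Nearly Affine

**Lemma 6** (Three-point inequality). *Let $(\pi_x)_{x\in\mathbb R}$ be probability densities with respect to $P$, with $x\mapsto\pi_x(h)$ log-concave for each $h$. If $z=\theta x+(1-\theta)y$ and $0\le\theta\le1$, then*

$$\int|\theta\pi_x+(1-\theta)\pi_y-\pi_z|\,dP\le2\int(\sqrt{\pi_x}-\sqrt{\pi_y})^2dP.$$

*Proof.* For $p,q\ge0$, the two quantities

$$\theta p+(1-\theta)q-p^\theta q^{1-\theta},\qquad(1-\theta)p+\theta q-p^{1-\theta}q^\theta$$

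are nonnegative by the arithmetic–geometric mean inequality. By the same inequality, their sum is at most $p+q-2\sqrt{pq}$. Log-concavity gives $\pi_z\ge\pi_x^\theta\pi_y^{1-\theta}$, so

$$\theta\pi_x+(1-\theta)\pi_y-\pi_z\le(\sqrt{\pi_x}-\sqrt{\pi_y})^2.$$

The left side integrates to zero. Its $L^1$ norm is therefore twice the integral of its positive part. □

### A.2 Replacing One Weight

Take the sequences $(X_i)$, $(\xi_i)$ and $(g_i)$ independent. For $0\le n\le N$, put

$$Y_n=b+\sum_{i\le n}g_iX_i+\sum_{n<i\le N}\xi_iX_i,\qquad A_n(T)=\mathbb EF_T(Y_n).$$

Each $A_n$ is convex, continuous and nonincreasing on $[0,\infty)$, with limit $b(P)$ at infinity. For $T>0$, convexity justifies differentiating under the expectation. Thus $|A_n'(T)|$ is the expected KL of the Gibbs posterior of $Y_n$. Since $\mathbb E|g_n|+\mathbb E|\xi_n|\le2$,

$$|A_n(T)-A_{n-1}(T)|\le2\qquad(T\ge0). \tag{10}$$

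**Lemma 7** (One replacement). *There is an absolute constant $C_0$ such that, for $T>0$ and $1\le n\le N$,*

$$|A_n(T)-A_{n-1}(T)|\le\frac{C_0}n\,|A_n'(T)|.$$

*Proof.* Let $Y^x$ be $Y_n$ with $g_n$ replaced by the number $x$, and put $f(x)=\mathbb EF_T(Y^x)$. Then $A_n(T)=\mathbb Ef(g_n)$ and $A_{n-1}(T)=\mathbb Ef(\xi_n)$. Write $J=|A_n'(T)|/n$.

*Step 1: log-concavity.* Condition on $\mathcal X=(X_1,\dots,X_N,\xi_{n+1},\dots,\xi_N)$ and define the probability densities

$$\pi_x(h)=\mathbb E_{g_1,\dots,g_{n-1}}\exp\{(Y^x(h)-F_T(Y^x))/T\}.$$

The exponent is concave in $(g_1,\dots,g_{n-1},x)$, and the Gaussian density is log-concave. By Prékopa's theorem, $\pi_x(h)$ is log-concave in $x$. Differentiation, justified by $|X_n|\le1$, gives

$$f'(x)=\mathbb E\int X_n\pi_x\,dP.$$

The density $\pi_0$ does not involve $X_n$, and $X_n$ is centered. Hence $f'(0)=0$.

*Step 2: information in one weight.* Draw $h$ from the Gibbs posterior of $Y_n$. The $g_i$ are independent given $\mathcal X$, so

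$$\sum_{i\le n}I(g_i;h\mid\mathcal X)\le I(g_1,\dots,g_n;h\mid\mathcal X)\le|A_n'(T)|.$$

The pairs $(X_i,g_i)$, $i\le n$, are exchangeable and enter $Y_n$ symmetrically. The summands are therefore equal, and $I(g_n;h\mid\mathcal X)\le J$.

Given $\mathcal X$ and $g_n=x$, the density of $h$ is $\pi_x$. Let $\bar\pi=\int\pi_x\varphi(x)\,dx$ and $\rho(x)=\mathbb E\int(\sqrt{\pi_x}-\sqrt{\bar\pi})^2dP$. Squared Hellinger distance is at most KL, so

$$\int\rho(x)\varphi(x)\,dx\le J. \tag{11}$$

*Step 3: $f'$ is nearly linear.* Lemma 6, $|X_n|\le1$ and the triangle inequality in $L^2(P)$ give

$$|\theta f'(x)+(1-\theta)f'(y)-f'(\theta x+(1-\theta)y)|\le4\{\rho(x)+\rho(y)\}. \tag{12}$$

Since $\int_1^2\varphi>1/8$, (11) supplies $u\in[1,2]$ with $\rho(u)+\rho(-u)\le8J$. Choose $\alpha,\kappa$ so that $r(x)=f'(x)-\alpha-\kappa x$ vanishes at $\pm u$. Inequality (12) also holds with $r$ in place of $f'$.

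Using the endpoints $\pm u$ gives $|r|\le32J$ on $[-u,u]$. In particular, $|\alpha|=|r(0)|\le32J$. For $x>u$, write $u=\theta x+(1-\theta)(-u)$, where $\theta=2u/(x+u)\ge1/x$. Then (12) gives $|r(x)|\le x\{32J+4\rho(x)\}$. The case $x<-u$ is symmetric. Thus, for all $x$,

$$|f'(x)-\kappa x|\le(1+|x|)\{64J+4\rho(x)\}. \tag{13}$$

*Step 4: cancellation.* For any admissible weight $\xi$,

$$(1+|x|)\Pr(|\xi|>|x|)\le C\varphi(x).$$

This is immediate for $|x|\le2$. For $|x|>2$, the Gaussian tail bound gives $\Pr(g^2>x^2-2)\le2e\,\varphi(x)/\sqrt{x^2-2}$. Since $\mathbb E\xi^2=1$, (13) and (11) yield

$$\Big|\mathbb Ef(\xi)-f(0)-\frac\kappa2\Big|=\Big|\mathbb E\int_0^\xi\{f'(x)-\kappa x\}\,dx\Big|\le C\int\{64J+4\rho(x)\}\varphi(x)\,dx\le68CJ.$$

Apply this to $\xi_n$ and to $g_n$, and subtract. □

### A.3 Proof of (8)

Write $\gamma_n=\Gamma_K(Y_n)$ and $k=\lceil K\rceil\le2K$. By (10), $|\gamma_n-\gamma_0|\le2n$. This proves (8) when $k\ge N$, so assume $k<N$. The minimizing temperature changes with $n$, and we treat the two directions separately.

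*Upper bound on $\gamma_0$.* Let $T_n$ minimize $KT+A_n(T)$. Convexity gives $|A_n'(T)|\le K$ for $T>T_n$. Apply Lemma 7 and let $T\downarrow T_n$ to obtain $\gamma_{n-1}\le\gamma_n+C_0K/n$. Summing over $k<n\le N$ gives

$$\gamma_0\le\gamma_N+2k+C_0K\log(N/k).$$

*Upper bound on $\gamma_N$.* Put $B=A_0(T_0)+2k$. For $s\ge0$, define

$$v_n(s)=[A_n(T_0+s)-B]_+,\qquad m_n=\max_{s\ge0}e^{s/C_0}v_n(s).$$

The maximum exists because $B>b(P)$, so $v_n$ vanishes for large $s$. By (10) and monotonicity, $m_k=0$ and $v_n(0)\le2N$.

Let $n>k$ and suppose $m_n>2N$. The maximum is then attained at some $s>0$ with $v_n(s)>0$. Stationarity gives $|A_n'(T_0+s)|=v_n(s)/C_0$, so Lemma 7 implies $v_{n-1}(s)\ge(1-1/n)v_n(s)$. In all cases, therefore,

$$m_n\le\max\Big\{2N,\ \frac n{n-1}\,m_{n-1}\Big\}.$$

Induction gives $m_N\le2N^2/k$. At $s=2C_0\log(N/k)$, it follows that $v_N(s)\le2k$. Hence

$$\gamma_N\le K(T_0+s)+B+2k=\gamma_0+4k+2C_0K\log(N/k).\qquad\square$$

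### A.4 Proof of (9)

Let $\Sigma_m=\sum_{i\le m}X_i$ and $a_j=\Gamma_K(b+2^{-j/2}\Sigma_{2^jN})$. Fix $j$ and put $m=2^jN$.

Apply (8) twice, with $2m$ summands and offset $2^{(j+1)/2}b$. Use first the weight $1$, and then $\sqrt2$ times a fair bit. Let $m'\sim\mathrm{Bin}(2m,1/2)$ be independent of the fields. By homogeneity,

$$|a_{j+1}-\Gamma_K(b+2^{-j/2}\Sigma_{m'})|\le C\,2^{-j/2}K\log(e+2m/K).$$

Given $m'$, the field $\pm(\Sigma_{m'}-\Sigma_m)$ is a sum of $|m'-m|$ independent centered terms bounded by one. Jensen's inequality and Hoeffding's lemma bound its expected $F_T$ by $\mathbb E|m'-m|/(2T)\le\sqrt m/(2T)$. Its $\Gamma_K$ is thus at most $\sqrt{2K}\,m^{1/4}$. Subadditivity gives

$$|a_{j+1}-a_j|\le C\,2^{-j/2}K\log(e+2^{j+1}N/K)+\sqrt{2K}\,N^{1/4}2^{-j/4}.$$

These terms sum to at most the right side of (9), since $2\sqrt K\,N^{1/4}\le K+\sqrt N$.

Finally, the multivariate central limit theorem and bounded second moments give $2^{-j/2}\Sigma_{2^jN}\to\sqrt N\,G$ in Wasserstein-1 distance. All the $F_T$ are 1-Lipschitz, so $a_j\to\Gamma_K(b+\sqrt N\,G)$. □

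## B THE CERTIFICATE

### B.1 Concentration of a Minimum over Temperatures

**Lemma 8** (Four temperatures suffice). *Let $y(T)$, $T\ge0$, be a convex function determined by $S$. Suppose $\mathbb Ey$ is continuous and tends to infinity. Suppose also that changing one observation changes each $y(T)$ by at most $\lambda$. With probability at least $1-\delta/2$,*

$$|\inf y-\min\mathbb Ey|\le5a,\qquad a=\lambda\sqrt{N\log(16/\delta)/2}.$$

*Proof.* Let $\mathbb Ey$ have minimum $\mu$ at $T_*$. Write $\{\mathbb Ey\le\mu+2a\}=[T_-,T_+]$, and let $\bar T$ be the midpoint. By McDiarmid's inequality, with probability at least $1-\delta/2$ we have $|y-\mathbb Ey|\le a$ at $T_*,T_-,T_+$ and $\bar T$. On this event, $\inf y\le\mu+a$.

Since $y(T_+)\ge\mu+a\ge y(T_*)$ and $T_+>T_*$, convexity gives $y\ge\mu+a$ to the right of $T_+$. The same holds to the left of $T_-$ when $T_->0$. On $[T_-,T_+]$, convexity gives $y\le\mu+3a$, and hence

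$$y(T)\ge2y(\bar T)-y(2\bar T-T)\ge2(\mu-a)-(\mu+3a)=\mu-5a.\qquad\square$$

### B.2 Proof of Theorem 1

Set

$$X_i=\ell(\cdot,Z_i)-L,\qquad a_\lambda=\frac{1-\lambda}\lambda,\qquad\sigma_\lambda=\frac{\sqrt{2\lambda-1}}\lambda,\qquad b=Na_\lambda L.$$

Then $a_\lambda^2+\sigma_\lambda^2=1$. Consider the fields

$$Y=\lambda\Big(b-\sum_iX_i\Big)=N(L-\lambda\widehat L_S),\qquad Y'=\lambda\Big(b+\sum_i(a_\lambda+\sigma_\lambda g_i)X_i\Big).$$

Both $-1$ and $a_\lambda+\sigma_\lambda g$ are admissible weights. Two applications of (8) give

$$|\Gamma_K(Y)-\Gamma_K(Y')|\le C\lambda K\log(eN/K). \tag{14}$$

By (3), $N\Xi(\lambda,K)$ is the minimum of $y(T)=KT+F_T(Y)$. Also,

$$\widehat Y_\lambda-Y'=\lambda\sigma_\lambda(L-\widehat L_S)\sum_ig_i.$$

Thus $N\widehat W(\lambda,K)$ is within $\lambda\sqrt N$ of the minimum of $\tilde y(T)=KT+\mathbb E_gF_T(Y')$.

Changing one observation changes $y(T)$ by at most $\lambda$. It changes $\tilde y(T)$ by at most $\lambda\,\mathbb E|a_\lambda+\sigma_\lambda g|\le\lambda$. Lemma 8 therefore gives, with probability at least $1-\delta$,

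$$|N\Xi(\lambda,K)-\Gamma_K(Y)|+|N\widehat W(\lambda,K)-\Gamma_K(Y')|\le C\lambda\sqrt{N\log(2/\delta)}. \tag{15}$$

Equations (14) and (15) prove (6).

For the simultaneous statement, write $(a_\lambda,\sigma_\lambda)=(\cos\vartheta,\sin\vartheta)$ with $0\le\vartheta<\pi$. The quantities $\Xi/\lambda$ and $\widehat W/\lambda$ come from the fields

$$(1+\cos\vartheta)L-\widehat L_S,\qquad\cos\vartheta\,\widehat L_S+\frac{\sin\vartheta}N\sum_ig_i\{\ell(\cdot,Z_i)-\widehat L_S\}.$$

Both quantities lie in $[-2,2]$ and are 2-Lipschitz in $\vartheta$. Both are concave and nondecreasing in $K>0$, so they are 4-Lipschitz on $K\ge1$. Apply (6) and a union bound on a grid of mesh $1/N$ in $(\vartheta,K)$, which has $O(N^3)$ points. The interpolation error is $O(1/N)$ and is absorbed by $\Delta$. □

### B.3 Proofs of the Corollaries

*Proof of Corollary 2.* Work on the simultaneous event of Theorem 1. If $K_Q\le N$, then for every $\lambda\ge1/2$,

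$$L(Q)\le\lambda\widehat L_S(Q)+\Xi(\lambda,K_Q)\le\lambda\widehat L_S(Q)+\widehat W(\lambda,K_Q)+\lambda\Delta(K_Q).$$

This proves the first statement. If $\lambda$ is a supporting slope at $q$, every $Q'$ in the KL ball satisfies $L(Q')\le B_S(q,K)+\lambda(\widehat L_S(Q')-q)$. Hence $\Xi(\lambda,K)\le B_S(q,K)-\lambda q$. Both $\Xi$ and $\Delta$ are nondecreasing in $K\in[1,N]$, so

$$U(Q)\le\lambda q+\Xi(\lambda,K)+2\lambda\Delta(K)\le B_S(q,K)+2\lambda\Delta(K).\qquad\square$$

*Proof of Corollary 5.* Let $\varepsilon$ be the right side of (6) at $\lambda=1$ and $\delta=1/20$. Apply (9) to the fields $-X_i$, and combine it with (14) and (15). With probability at least $0.95$, both $\Xi(1,K)$ and $\widehat W(1,K)$ are within $C\varepsilon$ of $\Gamma_K(G)/\sqrt N$.

The width of any valid rule is at least $\Xi(1,K)$ with probability at least $0.95$. It is therefore at least $\Gamma_K(G)/\sqrt N-C\varepsilon$ with probability at least $0.9$, which proves the lower bound.

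For the upper bound, use $\widehat L_S(Q)+\widehat W(1,K)+\varepsilon$, clipped to $[0,1]$, inside the KL ball, and use one outside it. This rule is valid by (6). Its width is at most $[\widehat W(1,K)+\varepsilon]_+$, and $\Gamma_K(G)\ge0$. □

## C MINIMAX SLACK

### C.1 Upper Bounds

For $\lambda\ge1/2$, add the right side of (6) to $\widehat W$. The result is a certificate whose slack is at most twice that amount with probability at least $0.95$.

For $\lambda<1/2$, let $X_i=\ell(\cdot,Z_i)-L$ and $T=\sqrt{N/K}$. Markov's inequality and Hoeffding's lemma give $F_T(\pm\sum_iX_i)\le N/(2T)+T\log40$ for both signs, with probability at least $0.95$. By (3), $|L(Q)-\widehat L_S(Q)|\le C\sqrt{K/N}$ throughout the KL ball on this event. The observable quantity $(1-\lambda)\sup_{\mathrm{KL}(Q\|P)\le K}\widehat L_S(Q)$ is then within $C\sqrt{K/N}$ of $\Xi$. Adding this margin gives the required certificate.

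### C.2 Lower Bounds

Take $Z\in\{0,1\}^M$ with independent coordinates of means $r_h$. Let $\ell(h,z)=z_h$, and let $P$ be uniform with $M\le e^K$. Every posterior lies in the KL ball, so

$$\Xi=\max_h\{r_h-\lambda\widehat L_S(h)\}.$$

Each construction has a null law, a mixture of alternative laws, a statistic $V(S)$ and a number $s>0$ with three properties:

1. Under the mixture, $\Xi\ge V$ with probability at least $0.9$.
2. The two laws of $S$ are within $0.1$ in total variation.
3. Under the null, $\Xi\le V-s$ with probability at least $0.9$.

A certificate is valid under every component of the mixture. Hence $W\ge V$ with probability at least $0.85$ under the mixture, and at least $0.75$ under the null. It follows that $W-\Xi\ge s$ with null probability at least $0.65$, so $\mathfrak S_N\ge s$.

**(a) One predictor.** Take $M=1$ and $s=1/(20\sqrt N)$. The null risk is $1/2$ and the alternative risk is $1/2+s$. The KL divergence between the sample laws is at most $4Ns^2=1/100$, so Pinsker's inequality gives property 2. Properties 1 and 3 hold with $V=1/2+s-\lambda\widehat L_S$. Thus $\mathfrak S_N\ge1/(20\sqrt N)$ for every $\lambda\ge0$.

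**(b) A hidden subfamily.** Take $M=\lfloor e^K\rfloor$ and $p=K/(20N)$. Under the null, all risks equal $p$, so $\Xi\le p$. Under the mixture, each risk is independently raised to $2p$ with probability $\eta=e^{-3K/4}$.

A given predictor has risk $2p$ and no training error with probability $\eta(1-2p)^N\ge\eta e^{-4pN}=e^{-19K/20}$. These events are independent. Hence $\Xi\ge2p$ with probability at least $1-\exp(-e^{K/20}/2)$.

The loss columns are independent under both laws. Their $\chi^2$ divergence therefore satisfies

$$1+\chi^2\le\Big[1+\eta^2\Big(1+\frac p{1-p}\Big)^N\Big]^M\le\exp(M\eta^2e^{2pN})\le\exp(e^{-2K/5}).$$

For $K$ above an absolute constant, all three properties hold with $V=2p$ and $s=p$. For smaller $K$, construction (a) already gives slack of order at least $K/N$. Together they prove $\mathfrak S_N\ge c(N^{-1/2}+K/N)$ for every $\lambda\ge0$.

**(c) One hidden predictor.** Let $\lambda<1/2$ and choose $\tau$ with $\lambda/(1-\lambda)<\tau<1$. Put $M=\lfloor e^K\rfloor$ and $x=\sqrt{K/(2N)}$. Assume first that $K_\lambda\le K\le\epsilon_\lambda N$, where $K_\lambda$ is sufficiently large and $\epsilon_\lambda>0$ is sufficiently small.

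Under the null, all risks equal $1/2$. Hoeffding's inequality and a union bound give, with probability at least $1-e^{-3}$,

$$\Xi\le\frac{1-\lambda}2+\lambda\sqrt{\frac{K+3}{2N}}\le\frac{1-\lambda}2+\lambda x+\frac1{\sqrt N}.$$

Under the mixture, one uniformly chosen predictor has risk $1/2+\tau x$. Hoeffding's inequality for that predictor gives, with probability at least $0.9$,

$$\Xi\ge V:=(1-\lambda)\Big(\frac12+\tau x\Big)-\frac1{\sqrt N}.$$

The difference between these two levels is $\{(1-\lambda)\tau-\lambda\}x-2/\sqrt N$. It is at least $c_\lambda\sqrt{K/N}$ once $K_\lambda$ is large.

It remains to check property 2. Let $R_h$ be the likelihood ratio of column $h$, for risk $1/2+\tau x$ against risk $1/2$. The mixture has likelihood ratio $M^{-1}\sum_hR_h$. Write $\Pr_1$ for the law of a column with the raised risk. Under $\Pr_1$, the variable $\log R_h$ has mean $\tau^2K\{1+O(K/N)\}$ and variance $O(K)$.

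Truncate each $R_h$ at $A=\exp\{(1+\tau^2)K/2\}$. The truncated variables are independent under the null, with variance at most $A$. Thus

$$\mathbb E_0\Big|\frac1M\sum_hR_h-1\Big|\le2\Pr\nolimits_1(R_h>A)+\sqrt{A/M}.$$

For small $\epsilon_\lambda$, Chebyshev's inequality makes the first term $O_\lambda(1/K)$. The second is exponentially small in $K$. Property 2 follows for large $K_\lambda$.

Finally, if $K<K_\lambda$ or $K>\epsilon_\lambda N$, the bound $c(N^{-1/2}+K/N)$ from (a) and (b) is already at least $c_\lambda\sqrt{K/N}$, after decreasing $c_\lambda$. This completes the proof of Theorem 3. □
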